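# Simple Loops and Finite Memory Suffice for Dead-End-Free Abstractions of Baggable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized plan must work for every instance in a family. Dong et al. abstract domains with baggable types into bounded qualitative numeric planning (BQNP) problems, where a plan sees only the Boolean variables and which bags are empty. They solve these problems with memoryless policies and an incomplete termination test. In this paper, we ask what is lost through the coarse observations, the incomplete test and the lack of memory. We show that if the abstraction has no reachable dead end, only memory matters. Every such abstraction is solved by a computable finite-state controller that uses the same observations, has no nested loops, and passes the same test. Its plans are shortest up to a factor independent of the bag sizes. Doubly exponentially many memory states are sufficient and, in the worst case, necessary. In contrast, the existence of a memoryless solution is undecidable even without dead ends. With dead ends, the existence of a finite-state solution is undecidable even when every instance has a plan. These lower bounds need only one baggable type.

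## 1 Introduction

Generalized planning seeks one plan for infinitely many instances. Such a plan needs loops, and loops make it hard to know whether the plan is correct, or whether any correct plan exists.

A common remedy is to replace objects by counters. In qualitative numeric planning, counters change by arbitrary amounts, and the algorithm SIEVE decides termination (Srivastava et al. 2011). In BQNP, counters change by exactly one, and solvability is undecidable (Helmert 2002). Dong et al. (2025) derive a BQNP problem automatically from a STRIPS instance by counting bags of indistinguishable objects. To solve it, they extend SIEVE by one rule: a simple loop terminates if some counter has a net decrease along it.

Their abstractions, however, form a special class. An abstract action may require a bag to be nonempty, but never to be empty. This suggests a question: *when does such an abstraction have a solution, and how complicated must its loops be?*

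Earlier work mostly analyzes a given plan. Hu and Levesque (2010) treat problems with one numeric parameter. Srivastava, Immerman, and Zilberstein (2012) compute applicability conditions for plans with simple loops, and Srivastava (2023) gives a sound termination test that handles nested loops. On the side of existence, Chen et al. (2025) obtain complete first-order rule sets, assuming that goals can be achieved independently by plans of bounded length. The closest result on loop structure is that Petri nets with semilinear reachability sets can be explored without nested loops (Leroux 2013). There, however, the numbers of iterations are chosen with full knowledge of the counters, which a BQNP plan does not have.

In this paper, we show that absence of dead ends in the abstraction is enough. For every such abstraction we construct a finite-state controller whose only cycles are disjoint simple loops, each with a net decrease. So on this class, the termination test of Dong et al. is complete up to memory: it accepts some finite-state solution. We assume neither reversible actions nor independent goals. The controller has doubly exponential size, and we prove a doubly exponential lower bound. Finally, we show that forbidding memory, or allowing dead ends, makes solution existence undecidable for the abstractions themselves. We know of no earlier existence theorem for controllers on this class.

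## 2 Preliminaries

### 2.1 Bounded QNP

A BQNP problem $\mathcal B$ has $d$ counters over $\mathbb N$ and $b$ Boolean variables. We put $v=d+b$. A *qstate* records the Boolean values and which counters are zero. The initial condition, the goal and the action preconditions are sets of Boolean literals and conditions $N>0$ or $N=0$. An action sets some Boolean variables and changes each counter by at most one. Each state satisfying the initial condition is an *instance*.

**Definition 1.** $\mathcal B$ is *positive* if all numeric preconditions have the form $N>0$, every action that decrements $N$ requires $N>0$, and all numeric goals have the form $N=0$.

By their definitions of abstract actions and goals, every abstraction of Dong et al. is positive. Our statements concern the abstract problem. Whenever the abstraction is sound in their sense, a solution refines to a plan for the original instances.

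The *goal count* $h(s)$ of a state $s$ is the sum of the counters that the goal requires to be zero, plus the number of false Boolean goal literals. Thus $s$ is a goal state iff $h(s)=0$. An action changes $h$ by at most $v$, and the change depends only on the action and the Boolean values.

**Definition 2.** A *dead end* is a state from which no goal state is reachable. A state is *safe* if no run from it reaches a dead end without first meeting a goal state. $\mathcal B$ is *dead-end-free* if all its instances are safe.

Every successor of a safe non-goal state is safe.

### 2.2 Controllers

**Definition 3.** A *controller* has a finite set of memory states, one of them initial, and a partial map $\pi$. For a memory state $m$ and a non-goal qstate $o$, the value $\pi(m,o)=(\alpha,m')$ is an action applicable in $o$ and the next memory state. The controller *solves* a state if its execution from that state reaches the goal. It solves $\mathcal B$ if it solves every instance. A *policy* is a controller with one memory state.

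The *transition graph* has nodes $(m,o)$. If $\pi(m,o)=(\alpha,m')$, it has an edge labelled $\alpha$ from $(m,o)$ to $(m',o')$ for each qstate $o'$ that $\alpha$ can produce from $o$. This is the usual qstate transition graph, with the memory stored in additional Boolean variables.

**Definition 4.** A controller is *flat* if every strongly connected component (SCC) of its transition graph that contains an edge is a simple loop along which some counter is decremented more often than it is incremented.

The Termination-Test of Dong et al. runs SIEVE, which only deletes edges, and accepts if all remaining nontrivial SCCs are such loops. Hence it accepts every flat controller.

### 2.3 Vector Addition Systems

A *vector addition system with states* (VASS) is a finite directed multigraph whose edges add vectors with entries in $\{-1,0,1\}$ to at most $n$ counters. A *configuration* is a node together with counter values. A *run* is a walk along which the counters stay nonnegative. *Deleting* counters means ignoring them. A run of length $t$ in the reduced system lifts to the original one if the deleted counters start at $t$ or more. Comparisons of vectors, with vectors or with numbers, are entrywise.

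For $a\ge2$, we call a quantity *moderate in $a$* if it is at most $a^{2^{\mathrm{poly}(n)}}$ for a fixed polynomial. Moderate bounds are closed under sums, products, $n$-th powers and composition. They are also closed under $O(n)$-fold iteration of a fixed bound. We use three known results.

* **(R)** (Rackoff 1978) Let a VASS have at most $a$ nodes. If a configuration can reach a given node with all counters of a given set at least $a$, then it can do so by a run of length moderate in $a$.
* **(P)** (Pottier 1991) Let $A$ be an integer matrix with at most $n$ rows, each of absolute sum at most $r$. Every nonnegative integer solution of $Ax=0$ is a sum of such solutions with entries at most $(1+r)^n$.
* **(L)** (Leroux 2019; see also Leroux 2022b, Remark 12) In a Petri net with $n$ places and arc weights at most $m$, if markings $x,y$ are reachable from each other, then some run from $x$ to $y$ has length at most $\|x-y\|_1(2+m)^{2^{\mathrm{poly}(n)}}$.

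## 3 Short Improving Runs

In this section, we prepare a tool for our construction. We show that from a safe state, the goal count can be lowered within a number of steps that does not depend on the state. This is a bound on exit distance in the spirit of Hoffmann (2005). The proof combines known Petri net techniques. Lemma 1 is a variant of a lemma on bottom configurations by Leroux (2022a), and Lemma 2 uses forward and backward pumping as in Kosaraju (1982).

**Lemma 1.** *Fix a function $\Psi(g)\ge g$ that is moderate in $g$. Let a VASS have at most $a$ nodes, and let $x$ be a configuration with entries at most $a$. Then there are a number $g\ge a$ moderate in $a$, a configuration $y$, and a set $P$ of counters such that:*

1. *$y$ is reachable from $x$ within $g$ steps and has entries at most $g$;*
2. *after deleting $P$, the configurations reachable from $y$ form a strongly connected graph $H$ with at most $g$ nodes;*
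3. *$y$ can reach a configuration where all counters in $P$ are at least $\Psi(g)$.*

*Proof.* We maintain a triple $(y,m,r)$, initially $(x,a,n)$, with the following invariant. The configuration $y$ is reachable within $m$ steps and has entries at most $m$, and no configuration reachable from $y$ has more than $r$ counters that are at least $m$.

Put $m'=am^n+m$. If no configuration reachable from $y$ has $r$ counters that are at least $m'$, continue with $(y,m',r-1)$. Otherwise, let $P$ be a set of $r$ such counters. By (R), a run of length moderate in $m$ leads to some $y'$ where they are all at least $m'$.

After deleting $P$, no remaining counter can reach $m$ from $y'$. Indeed, a shortest run achieving this has length at most $am^n$. It therefore lifts and ends with $r+1$ counters at least $m$, contrary to the invariant. So the reduced system has at most $am^n$ configurations reachable from $y'$. Move to a bottom SCC $H$ in fewer than $am^n$ steps. This run lifts, and ends in some $y''$.

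Choose $g\ge m'$, moderate in $m$, such that $y''$ satisfies (1). It also satisfies (2). If it satisfies (3), stop. Otherwise continue with $(y'',\Psi(g),r-1)$. The invariant holds because the counters outside $P$ stay below $m$. The process stops at $r=0$ at the latest, so it has at most $n+1$ rounds. ∎

Call a configuration a *target* if counter 1 is zero.

**Lemma 2.** *There is a function $\Phi(a)\ge a$, moderate in $a$, with the following property. Let a VASS have at most $a$ nodes, and let $x$ have entries at most $a$. If every configuration reachable from $x$ within $\Phi(a)$ steps can reach a target, then $x$ reaches a target within $\Phi(a)$ steps.*

*Proof.* Define the following functions of $g$:
$$\gamma=(2g+1)^n,\quad \beta=(2+2g+2g\gamma)^n,\quad \ell=g^2+g\gamma\bigl(1+2\beta(g^2+1)\bigr),\quad \mu=\ell+g\gamma .$$
Apply Lemma 1 with $\Psi(g)=\mu+g$. The runs to whose ends we apply the hypothesis, and the run we finally construct, will have moderate lengths bounded independently of $\Phi$. We take $\Phi(a)$ to be a common bound.

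Label the edges of $H$ by their effects on $P$. Then $H$ is a VASS with counters $P$, and it has the same runs from $y$ as the original system. From now on we write that configuration as $(p,y)$, with $p$ a node of $H$ and $y\in\mathbb N^P$. By (3) and (R), a moderate run raises all counters to at least $\mu+g$. Walking back to $p$, we reach $(p,y^*)$ with $y^*\ge\mu$.

If counter 1 is not in $P$, some node of $H$ gives it the value zero. We walk there and are done. So assume it is in $P$, and write $u\sqsupseteq u'$ if $u\ge u'$ and $u_1=u'_1$.

Let the columns of the matrix $E$ be the distinct effects of closed walks of length at most $g$ in $H$. There are at most $\gamma$ of them. By removing simple cycles, the effect of any walk can be written as $w+Ek$ with integral $k\ge0$ and $\|w\|_\infty<g$, where $w=0$ for closed walks.

Fix a closed walk at $p$ that visits all nodes and has length at most $g^2$. Its effect is $Ej$ with $0\le j\le g^2$. For any integral $k\ge0$, inserting cycles into it gives a closed walk $\tau_k$ at $p$ with effect $E(j+k)$ and length at most $g^2+g\|k\|_1$.

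*Step 1: cycles can be cancelled.* Let $\mathbf 1$ be the all-ones vector. The walk $\tau_{(\beta+1)\mathbf 1}$ has length at most $\ell$, so it is executable at $(p,y^*)$. Execute it and continue to a target. Decompose the whole walk from $(p,y)$, leaving the inserted cycles aside. This gives a vector $w$ with $\|w\|_\infty<g$ such that
$$\lambda(y+w)+Ek+tE\mathbf 1-z=0,\qquad\text{where } z_1=0,$$
has a nonnegative integer solution $(\lambda,t,k,z)$ with $\lambda=1$ and $t=\beta+1$.

By (P), this solution is a sum of solutions with entries at most $\beta$. Only one summand has $\lambda=1$, so another has $\lambda=0$ and $t\ge1$. For that summand, $k^*=k+t\mathbf 1$ satisfies $1\le k^*\le2\beta$ and $Ek^*\sqsupseteq0$. Taking $\tau_k$ with $k=\varepsilon-j+(g^2+1)k^*\ge0$, we obtain:

(∗) For every vector $\varepsilon$ with entries in $\{-1,0,1\}$, some closed walk at $p$ has length at most $\ell$ and effect $\sqsupseteq E\varepsilon$.

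*Step 2: a short ending.* Some target $(q,z)$ is reachable from $(p,y^*)$. Apply (R) to the reversed VASS, starting at $(q,z)$. We get $z'\ge\mu$ and a run $\rho$ from $(p,z')$ to $(q,z)$ whose length is at most some moderate $\ell'\ge\mu$. In particular, $z'_1\le\ell'$. Put $z''=\min(z',\ell')$. Then $z'\sqsupseteq z''\ge\mu$, and the walk of $\rho$ leads from every $(p,u)$ with $u\sqsupseteq z''$ to a target.

*Step 3: a short middle.* The runs from $(p,y^*)$ and from $(p,z')$ to $(q,z)$ can be closed by the same walk from $q$ to $p$. Hence $z'-y^*$ is an integer combination of the columns of $E$, and $y^*+Ek\sqsupseteq z''$ has an integer solution $k$. Split $k$ into positive and negative parts, add slack variables, and homogenize as in Step 1. Then (P) gives a solution $k$ with moderate entries.

Let $T=\max(1,\|k\|_\infty)$ and $u^i=y^*+E\lfloor ik/T\rfloor$ for $0\le i\le T$. Both $u^0$ and $u^T$ are at least $\mu$, and each $u^i$ is entrywise within $g\gamma$ of a point on the segment between them. So $u^i\ge\ell$.

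Consecutive vectors $\lfloor ik/T\rfloor$ differ by at most one in each entry. By (∗) and induction on $i$, we reach a configuration $(p,u)$ with $u\sqsupseteq u^i$ within $i\ell$ steps of $(p,y^*)$. For $i=T$ we finish with $\rho$. ∎

**Proposition 1.** *Let $\mathcal B$ be positive. There is $K=2^{2^{\mathrm{poly}(v)}}$ such that for every safe state $s$ and every integer $1\le e\le h(s)$, some run from $s$ of length at most $Ke$ lowers $h$ by at least $e$.*

*Proof.* It suffices to treat $e=1$. A run cut at its first improvement ends in a safe state, so the argument can be repeated.

Build a VASS with the counters of $\mathcal B$, a new counter 1, and a node for each Boolean valuation. Simulate each action by a path with fresh inner nodes. The path decrements the tested counters, restores them, applies the numeric effects, and then adds the change of $h$ to counter 1, one unit at a time. Once entered, the path can be blocked only at a target. As there are at most $9^v$ distinct actions, the number of nodes is at most some $a_0=2^{O(v)}$.

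Let $x$ represent $s$, with counter 1 set to 1. Between actions, this counter equals $h-h(s)+1$. A run from $x$ that avoids targets therefore meets no goal state. Since $s$ is safe, the run can be continued towards a goal state, and it meets a target on the way.

Put $a_{i+1}=\Phi(a_i)$. For some $i\le d$, no entry of $x$ lies in $(a_i,a_{i+1}]$. Delete the counters whose entries exceed $a_i$. All reduced runs from $x$ of length at most $\Phi(a_i)$ lift.

Suppose none of these runs meets a target. Then each can be extended to a target, so Lemma 2 shows that one of them does meet a target, a contradiction. Thus $x$ reaches a target within $K=a_{d+1}$ steps. Completing the last simulated action gives the required run of $\mathcal B$. ∎

## 4 Our Synthesis Method

In this section, we construct a controller for a fixed positive problem $\mathcal B$. Proposition 1 leaves two obstacles. The controller cannot see which improving run is executable, and a failed attempt may be irreversible. Moreover, repeating attempts until the goal is reached creates cycles that are not simple loops.

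We handle the first obstacle by optimistic replanning, an idea familiar from navigation in unknown terrain (Koenig, Tovey, and Smirnov 2003). For the second, we show that all but a bounded number of improvements can be made inside simple loops.

### 4.1 Views and Improving Cycles

**Definition 5.** A *view* $\kappa$ assigns a value to each Boolean variable, and a value in $\mathbb N\cup\{\omega\}$ to each counter. A state *fits* $\kappa$ if it agrees with $\kappa$ on the Boolean variables and finite entries, and is positive at the $\omega$ entries.

Actions apply to views by the rules $\omega>0$ and $\omega\pm1=\omega$. The change of $h$ along an action sequence is well defined for views. If $s$ fits $\kappa$, then:

* **(V1)** Every action applicable to $\kappa$ is applicable in $s$.
* **(V2)** Every sequence executable from $s$ is executable from $\kappa$, with the same change of $h$. The results agree on the Boolean variables and finite entries.

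Property (V2) holds because $\mathcal B$ is positive.

The controller keeps a view that the current state fits. To *reset* the view, it reads it off the current qstate, writing $\omega$ for every positive counter. After each action, it applies the action to the view. If a counter marked $\omega$ is then observed to be zero, it records the value 0. We call this event a *surprise*. There are at most $d$ surprises between resets.

**Definition 6.** An *improving cycle* of $\kappa$ is an action sequence that leads from $\kappa$ back to $\kappa$ and lowers $h$.

**Example 1 (Gripper).** Let $N_1,\dots,N_4$ count the balls in the first room, the balls in the second room, the carried balls and the free grippers. The goal is $N_1=N_3=0$.

The initial view $(\omega,0,0,\omega)$ has no improving cycle, since lowering $h$ changes $N_2$. After one delivery and a reset, the view is $(\omega,\omega,0,\omega)$, and *move, pick, move, drop* is an improving cycle. So forgetting a value can create a cycle.

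If there is only one gripper, *pick* causes a surprise. The new view $(\omega,\omega,1,0)$ has the improving cycle *move, drop, move, pick*, which can be repeated until the first room is empty.

**Proposition 2.** *There is $c=2^{2^{\mathrm{poly}(v)}}$ such that every view with an improving cycle has one of length at most $c$.*

*Proof.* Build a Petri net with a place for each finite entry of $\kappa$, two complementary places for each Boolean variable, and one further place $w$. For each Boolean valuation and each action allowed by it, a transition simulates the action, ignoring the $\omega$ entries, and adds the change of $h$ to $w$. One extra transition adds a token to $w$. The net has $O(v)$ places and arc weights $O(v)$.

For large $W$, the markings $(\kappa,W)$ and $(\kappa,W-1)$ are reachable from each other, using the improving cycle and the extra transition. Their distance is 1. By (L), some run from the first to the second has length $2^{2^{\mathrm{poly}(v)}}$. Removing the extra transitions from it leaves an improving cycle. ∎

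### 4.2 The Controller

For each view $\kappa$ that has an improving cycle, fix one of length at most $c$ and call it $\sigma_\kappa$. Put
$$L=(1+vK)^{d+1},\qquad D=vdc+1,\qquad R=2^b(dc+2)^d+1 .$$

**Algorithm 1.**

```
Main:
    repeat R times:
        call Slide once, then call Improve D times

Slide:
    reset the view κ
    while κ has an improving cycle:
        execute σ_κ over and over, stopping at the first surprise
        let κ be the view after that surprise

Improve:
    reset the view κ;  e := 1
    while e > 0:
        find a shortest sequence, of length at most L,
            that is executable from κ and lowers h by at least e
        execute its first action
        update κ, and add the change of h to e
```

Execution stops as soon as the goal is observed. The controller is undefined if a search fails, a call of Improve would exceed $L$ actions, the rounds run out, or an observation contradicts the Boolean values or finite entries of the view. By (V1), every chosen action is applicable.

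## 5 Termination and Completeness

In this section, we prove that Algorithm 1 is a flat controller and that it solves every safe state. We begin with its two procedures.

**Proposition 3.** *Called in a safe non-goal state $s_0$, Improve ends within $L$ actions in a state with smaller goal count.*

*Proof.* While the loop runs, the current state $s$ has $h(s)=h(s_0)+e-1\ge e\ge1$. So $s$ is not a goal state, and it is safe. After $t$ actions we have $e\le1+vt$. By Proposition 1 and (V2), a suitable sequence of length at most $K(1+vt)$ exists.

If its first action causes no surprise, the rest of the sequence remains suitable, so the shortest length drops. Hence the call ends, or a surprise occurs, by a time $t'$ with
$$1+vt'\le(1+vK)(1+vt).$$
There are at most $d$ surprises. So the duration of the call and the lengths of all required sequences are at most $L$. ∎

**Proposition 4.** *Unless it meets the goal, Slide ends with a view that has no improving cycle and whose finite entries are at most $dc$. It raises $h$ by at most $vdc$.*

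*Proof.* Each complete repetition of $\sigma_\kappa$ lowers $h$, so a surprise must occur. A view without $\omega$ entries determines $h$, and thus has no improving cycle. Hence at most $d$ cycles are used. For each of them, all repetitions but the last restore the view and lower $h$. The last repetition has at most $c$ actions. ∎

The key observation is that these final views cannot recur.

**Proposition 5.** *From a safe state, Algorithm 1 reaches the goal.*

*Proof.* Suppose not. Then all visited states are safe, and by Propositions 3 and 4 all $R$ rounds are completed. Let $s_r$ and $\kappa_r$ be the state and the view at the end of the $r$-th Slide. Then
$$h(s_{r+1})\le h(s_r)-D+vdc<h(s_r).$$
Only $R-1$ views have all finite entries at most $dc$. So $\kappa_r=\kappa_{r'}$ for some $r<r'$.

Both $s_r$ and $s_{r'}$ fit this view. By (V2), the actions executed between the two states lead from $\kappa_r$ back to $\kappa_r$ and lower $h$. They form an improving cycle of $\kappa_r$, contrary to Proposition 4. ∎

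**Proposition 6.** *Algorithm 1 is a flat controller with $2^{2^{\mathrm{poly}(v)}}$ memory states.*

*Proof.* During Slide, the memory is a triple $(r,\kappa,j)$. Here $r$ is the round, $\kappa$ is the view at which the current cycle began, and $j$ is the position in $\sigma_\kappa$ modulo its length.

During Improve, the memory is $(r,i,t,\kappa,e)$. Here $1\le i\le D$ numbers the call and $t\le L$ counts its actions. Finite entries of views are at most $\max(dc,L)$, and $|e|\le1+vL$. This gives the size bound.

Assign these two kinds of memory state the ranks
$$(r,\,0,\,\text{number of finite entries of }\kappa)\qquad\text{and}\qquad(r,i,t),$$
ordered lexicographically. Give the initial memory state the least rank.

Every edge of the transition graph raises the rank, except for edges leaving a Slide node whose qstate shows no surprise. These edges keep the rank and change the memory from $(r,\kappa,j)$ to $(r,\kappa,j+1)$. The qstate of their source is determined by $\kappa$ and $j$.

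So each nontrivial SCC is a single simple loop labelled by some $\sigma_\kappa$. This loop restores the Boolean values and lowers $h$. Hence some counter has a net decrease along it. ∎

**Theorem 1.** *Given a positive BQNP problem with $v$ variables, one can compute in doubly exponential time a flat controller with $2^{2^{\mathrm{poly}(v)}}$ memory states that solves every safe state $s$ within $2^{2^{\mathrm{poly}(v)}}h(s)$ actions. In particular, every dead-end-free abstraction of a baggable domain has a finite-state solution accepted by Termination-Test.*

*Proof.* The cycles and shortest sequences can be found by breadth-first search over pairs of a view and a change of $h$. All entries are doubly exponentially bounded. By Propositions 5 and 6, only the length of the execution remains to be checked.

At most $T=R(dc+DL)$ actions lie outside complete repetitions of improving cycles, and they raise $h$ by at most $vT$. So there are at most $h(s)+vT$ complete repetitions, and at most $T+c(h(s)+vT)$ actions in all. This proves the bound when $h(s)\ge1$. If $h(s)=0$, no action is taken. ∎

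Any plan from $s$ has at least $h(s)/v$ actions. So the controller is optimal up to a factor independent of the bag sizes.

The simple-loop rule is needed in Theorem 1. Consider a problem that forces the cyclic order *increment, decrement, decrement* on one counter and asks for the value zero, essentially Example 2 of Dong et al. It is dead-end-free. But every solving controller has a cycle, and every cycle contains an increment, so SIEVE alone rejects all solutions.

Our controller may be undefined at nodes that no instance reaches. It therefore need not be closed, as the AND/OR search of Dong et al. would require. Flatness lets us check it exactly instead.

**Corollary 1.** *An algorithm running in elementary time takes a positive BQNP problem and returns either a flat controller that solves it or an instance that is not safe.*

*Proof.* We check the controller of Theorem 1 by the usual analysis of simple loops (Srivastava, Immerman, and Zilberstein 2012). An execution of a flat controller is finite and passes through each SCC at most once. Up to the numbers of complete repetitions of loops, it has one of exponentially many shapes in the size of the graph.

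For a fixed shape, the counter values are affine in the initial values and the repetition numbers. A condition $N=0$ or $N>0$ holds at a given position in all repetitions iff it holds there in the first and the last. So the existence of an instance whose execution ends outside the goal reduces to finitely many integer linear programs. By Theorem 1, such an instance is not safe. ∎

The algorithm does not have to decide dead-end-freeness. The corresponding home-space problem for Petri nets is Ackermann-complete (Jančar and Leroux 2024).

## 6 Lower Bounds and Undecidability

In this section, we show that Theorem 1 needs both its memory and its hypotheses. We first give a convenient way to write baggable domains.

### 6.1 Token Programs

A *token program* has finitely many *locations* and *places*. An instruction leads from one location to another. It either moves one token, written $i\to j$, or moves none, written *skip*. The move $i\to i$ *tests* that place $i$ is nonempty. The program specifies an initial location, the initially nonempty places, and a set $Z$ of places that the goal requires to be empty. Its instances put any positive numbers of tokens in the initially nonempty places.

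**Proposition 7.** *Up to counters that are always zero, every token program is the abstraction of an instance of a proper baggable domain with one type. The number of variables is linear in the numbers of locations and places.*

*Proof.* Use a nullary predicate for each location, and two mutex groups of unary predicates: one predicate $at_i$ per place, and $\{ok,bad\}$. The *status* of a place is $bad$ if it is in $Z$, and $ok$ otherwise.

An instruction $i\to j$ becomes a schema with one argument. It requires the source location, $at_i$ and the status of $i$, and replaces them by the target location, $at_j$ and the status of $j$. A skip becomes a schema without arguments. The domain is proper, as it has only one baggable type.

Take an instance with one object in each initially nonempty place, with the goal that all objects are $ok$. It has one subtype. Its abstraction has a counter for each pair of a place and a status. Counters with the wrong status stay zero, and the others behave as the places do. ∎

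### 6.2 Memory

We use the following construction of Mayr and Meyer (1982). For each $k$, there is a symmetric rewriting system on commutative words, of total size $O(k)$, with distinguished symbols $S,F,C,B$. With $N=2^{2^k}$, the words equivalent to $SC$ that contain $S$ or $F$ are exactly $SC$ and $FCB^N$.

The equivalence class of $SC$ is finite. Otherwise, by Dickson's lemma, it would contain words $u$ and $uw$ with $w$ nonempty. It would then contain $SCw$, which is impossible.

**Theorem 2.** *For every $k\ge1$, some instance of a proper baggable domain with one type has a dead-end-free abstraction with $O(k)$ variables for which every solving controller has at least $2^{2^k-1}$ memory states.*

*Proof.* The places are the symbols of the rewriting system, together with $U$, $V$ and *pool*. Only the pool is initially nonempty, and the goal is to empty it.

A rewriting step involving several tokens is implemented by a chain of fresh locations. The chain first returns the tokens of the left side to the pool, one at a time, with an instruction to undo each of these moves. It then takes the tokens of the right side from the pool, and ends with a skip. Outside goal states, a chain can always be completed or undone. The main locations are as follows.

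| Location | Moves that stay there | Exits |
|---|---|---|
| start | | produce $SC$, go to gen |
| gen | the rewriting rules | test $F$, go to split |
| split | $B\to U$ | skip to check |
| check | $BU\to VV$; the rules with $V$ in place of $B$ | test $S$, go to open; skip to reset |
| reset | $U\to B$; $V\to B$; the rewriting rules | test $S$, go to gen |
| open | $pool\to U$ | |

At gen, split, check and reset, the tokens outside the pool form a word equivalent to $SC$ when $U$ and $V$ are read as $B$. So if $S$ is present, the word is exactly $SC$. It follows that split is always entered with $FCB^N$. At check, the difference between the numbers of $B$ and $U$ tokens is constant. So check can lead to open only if split was left with exactly $N/2$ tokens in $U$.

With an unlimited pool, open is always reachable: reset if necessary, generate $FCB^N$, split evenly, pair up the tokens, and rewrite $FCV^N$ to $SC$. With a finite pool, this route either empties the pool on the way or reaches open, where the pool can be drained. Thus the problem is dead-end-free.

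Since the class of $SC$ is finite, a sufficiently large pool cannot be emptied before open. On such an instance, a solving controller must at some visit to split make exactly $N/2$ moves and then leave. It sees the same qstate after each of these moves. If its memory state repeated during them, it would have left earlier. Hence it has at least $N/2$ memory states. ∎

The same argument shows that positivity is essential. If preconditions may test for zero, no rewriting system is needed. Load $B$ with twice the initial value of another counter. Let check reach the goal when $B=U=0$, and let reset return to split when $U=V=0$. This problem is dead-end-free, but no finite memory solves it.

### 6.3 Undecidability

Our reduction lets the plan claim that a counter is zero, and punishes false claims. This is a standard device in games on Petri nets (cf. Jančar 1995). Here there is no opponent, and the unseen size of a bag decides which claim is checked.

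**Theorem 3.** *For abstractions of proper baggable domains with one type, it is undecidable:*

1. *whether a solving controller exists, even if every instance has a plan;*
2. *whether a solving policy exists, even if the abstraction is dead-end-free.*

*Proof.* We reduce from non-halting of a two-counter machine started at zero (Minsky 1967).

*The base program.* The places are the two machine counters, *pool*, *clock*, *spent* and *done*. The places pool, clock and spent are initially nonempty. The goal is that all tokens are in done.

For a set $Y$ of places other than done, the location $clean_Y$ can move tokens to done from all places outside $Y$. So entering it leads to the goal iff all places in $Y$ are empty. The machine instructions are translated as follows.

* At "increment $X$", either move $pool\to X$ and continue, or skip to $clean_{\{pool\}}$.
* At "decrement $X$ if positive, otherwise jump", either move $X\to spent$ and continue, or *claim zero* by moving $clock\to spent$. After a claim, either test clock and jump, or skip to $clean_{\{X,clock\}}$.
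* At "halt", there is no instruction.

Suppose the machine does not halt. Consider the policy that simulates it truthfully. It cleans up when an increment finds the pool empty, or when a claim empties the clock. Each simulated step moves a token closer to spent, so one of these events occurs. Hence the policy solves every instance.

Suppose the machine halts after $T$ steps, and consider any controller. Start with $T+1$ tokens in each of pool and clock. Neither runs out during a truthful simulation. So following the machine to the end fails, and so does cleaning up before any false claim.

The remaining possibility is that the controller first deviates by a false claim, say its $j$-th claim. Change the instance so that the clock starts at $j$. The observations are unchanged up to this claim, so the controller makes it again. Now the clock is empty and $X$ is not, and the goal is unreachable. Thus no controller solves the base program.

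*Part 1.* Add a new initial location with three options. The first skips to the base program. The second moves $clock\to spent$ and enters $clean_{\{clock\}}$. The third moves $clock\to spent$ and enters a location whose only instruction tests clock and enters $clean_\emptyset$.

The second option succeeds iff the clock starts at 1, and the third iff it starts at 2 or more. So every instance has a plan. But all instances have the same qstate, so a solving controller must take the first option.

*Part 2.* We add to the base program an escape that needs memory. It uses new places *left*, *right* and *hand*. From every old location, a skip enters a chain that moves three tokens from any old places to left, and ends at location $A_0$. The further instructions are:

* At $A_0$, move $left\to right$ or $right\to left$ and stay, or move $right\to hand$ and go to $A_1$.
* At $A_1$, move $hand\to right$ and return to $A_0$, or test right and go to $A_2$.
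* At $A_2$, move $hand\to right$ and return to $A_0$, or test left and go to a final location where all tokens can be moved to done.

Every instance has at least three tokens. Inside the escape, one can always reach $A_0$ with two tokens in right and one in left, and then pass both tests. So the program is dead-end-free.

This is also the only distribution from which both tests can be passed. A policy that escapes must therefore choose $right\to hand$ there. It must have visited $A_0$ earlier with one token in right and two in left. The qstate was the same then, so it made the same choice. That choice empties right and forces a return to the same state, so the policy loops forever.

Hence a solving policy never enters the escape, and one exists iff the machine does not halt. ∎

By the check in Corollary 1, the problems with a flat solution are recursively enumerable. The non-halting machines are not. So some base program has a solving policy but no flat solution. In Theorem 1, absence of dead ends therefore cannot be replaced by the existence of a solution.

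## 7 Conclusions

In this paper, we have shown that every dead-end-free positive BQNP problem, and hence every dead-end-free abstraction of a baggable domain, is solved by a finite-state controller without nested loops. Doubly exponential memory is sufficient, and necessary in the worst case. Work on termination analysis, such as Srivastava (2023), enlarges the class of plans that can be certified. Our result says that on these problems, the simple-loop rule of Dong et al. already certifies some finite-state solution. Insisting on a memoryless solution turns a question whose answer is always yes into an undecidable one.

We have not implemented the construction, and its worst-case constants are far too large to use directly. A natural next step is to generate only the views and rounds that a given problem needs, using the exact check of Corollary 1 to decide when to stop.
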